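# The Speed of Reinforcement Learning under a Reward Horizon: Matching Upper and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaping helps a learner by shortening the reward horizon, the number of steps $H$ after which rewards reveal the best action. Laud and DeJong (2003) bounded learning time in terms of $H$, the size $C$ of the critical region, and a variance-mean ratio $\nu$. With $A$ actions and $k$ successors per action, their bound grows as $k^{H-1}A^H$. It also depends on the rarest state that must be learned, and is quadratic in $1/\varepsilon$. Under their hypothesis, we show that the minimax number of episodes is

$$\Theta\!\left(\frac{CR}{\varepsilon}\,\nu^2A^{H-1}\Big(A\ln\frac C\delta+\mathbf 1[H\ge3]\ln\nu\Big)\right),$$

where $R$ is the range of expected returns and $\delta$ is the chance of failure. The constants are absolute, and the branching factor does not appear. The upper bound allows rewards with only a finite variance. The lower bound holds for every learner once $C$ exceeds a polylogarithmic threshold.

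## 1. Introduction

A reinforcement learner is slow when the consequences of a decision arrive long after it is made. Shaping rewards bring those consequences forward. Ng, Harada, and Russell (1999) characterize the shaping rewards that preserve optimal policies. Gupta, Pacchiano, Zhai, Kakade, and Levine (2022) show how approximate knowledge of the value function lets an optimistic learner ignore part of the state space.

Laud and DeJong (2003) explain the benefit of shaping through two quantities. The *critical region* consists of the states that the optimal policy visits. The *reward horizon* is a lookahead depth that suffices to find the optimal action at each of them. Their main result, Corollary 3.9, bounds the number of episodes by roughly

$$|CR_\alpha|\,\frac{k^{H-1}A^H\nu^2}{p}+\frac{L\sigma_{MAX}^2+L^2r_{MAX}^2}{\alpha\,\varepsilon^2},\tag{1}$$

with logarithms omitted. Here $CR_\alpha$ is an approximate critical region, $p$ is the chance of reaching its rarest state, and $\alpha$ is the chance of passing a termination test. The task length is $L$, and $r_{MAX}$ and $\sigma_{MAX}$ bound the size and standard deviation of a reward. Their derivation uses a normal approximation, and they give no lower bound.

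Later work addresses related problems. Jonsson et al. (2020) find a good first action from $H$-step trajectories, with a bound that keeps the factor $(kA)^{H-1}$. Shah, Anandanarayanan, Moharir, and Kalyanakrishnan (2026) treat policies as bandit arms and pay for every leaf of the tree. Wang, Cui, and Du (2022) recover an optimal policy from data that cover only that policy, at a cost set by the smallest absolute action gap, which $\nu$ does not control.

Closest in aim is the effective horizon of Laidlaw, Russell, and Dragan (2023), who give upper and lower bounds exponential in the lookahead for deterministic problems. Laidlaw, Zhu, Russell, and Dragan (2024) extend the upper bound to stochastic problems and obtain a $1/\varepsilon$ rate. They use a different lookahead condition, with an absolute gap at every state, and their bound grows with the task length and the complexity of a regression class.

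We determine the cost of learning under a reward horizon up to a constant factor. The main observation is that a bound on the variance-mean ratio constrains the local optimal policy in three ways. That policy passes through few states at each depth. Its rarely reached decisions are proportionally easy. Finally, its decisions at one depth share a single allowance of noise. The first two facts remove the factor $k^{H-1}$ from (1). The third yields the exact logarithmic terms. We then construct problems on which every term is needed.

Several of our tools are borrowed. Known states come from Kearns and Singh (1998), and their use with local subproblems from Laud and DeJong. Random action prefixes come from Kearns, Mansour, and Ng (1999), and backward policy construction from Bagnell, Kakade, Ng, and Schneider (2003). Medians of means are used for bandits by Bubeck, Cesa-Bianchi, and Lugosi (2013). Our greedy sampling rule and its threshold analysis adapt an idea of Li, Fan, and Hong (2025). Bounding loss by the chance of leaving the known states gives a $1/\varepsilon$ rate in imitation learning as well (Rajaraman, Yang, Jiao, and Ramchandran, 2020). The lower bound combines rewards hidden in a tree, as in Domingues, Ménard, Kaufmann, and Valko (2021), with the second-moment method for sparse signals (Ingster and Suslina, 2003).

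## 2. The Framework

We first fix the learning task, and then state the reward horizon hypothesis precisely.

### 2.1 Episodes and Critical Regions

An MDP $M$ has finitely many states, $A\ge2$ actions, an initial state $s_0$, and a discount factor $\gamma\in(0,1]$. Given a state and an action, the reward and next state are independent of the past. Rewards have finite variance. Every episode starts at $s_0$ and reaches a terminal state within $L$ actions; the step count is made part of the state if necessary. Sets of states below contain only nonterminal states.

Let $\pi^*$ be a deterministic optimal policy. Let $R$ bound the difference between the expected returns of any two policies started from the same state. For bounded rewards, $R=2Lr_{MAX}$ will do. We seek a policy whose expected return is within $\varepsilon\le R$ of optimal, and we write $\beta=\varepsilon/R$.

**Definition 2.1** Let $d(s)$ be the probability that an episode of $\pi^*$ visits $s$. The *critical region* is $CR=\{s:d(s)>0\}$. A subset $U\subseteq CR$ is *sufficient* if an episode of $\pi^*$ leaves it with probability at most $\beta/8$. Its *weight* is

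$$W(U)=\sum_{s\in U}\frac1{\max\{d(s),\beta\}}.$$

We write $W$ for the least weight of a sufficient set.

The set $CR$ is sufficient, and every sufficient set contains $s_0$. Hence $1\le W\le|CR|\,R/\varepsilon$.

### 2.2 The Horizon Hypothesis

The sub-MDP $m_H(s)$ starts at $s$ and stops after $H$ actions or at a terminal state. One run of it is a *trial*. A *node* is a nonterminal state paired with a depth $h\in\{1,\dots,H\}$, and a *local policy* assigns an action to every node.

For an optimal local policy $\rho^*$, let $u(x)$ be its probability of reaching node $x$. We call $x$ a *support node* if $u(x)>0$. A *competitor* is a local policy that differs from $\rho^*$ at some support node. The return of $\rho^*$ has mean $\mu_*$ and variance $\sigma_*^2$, and that of a competitor has mean $\mu_c$ and variance $\sigma_c^2$.

**Definition 2.2** $M$ has *reward horizon $H$ with ratio $\nu\ge1$* if, for every $s\in CR$, the sub-MDP $m_H(s)$ has an optimal local policy $\rho^*$ such that:

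(1) The first action of $\rho^*$ is $\pi^*(s)$.

(2) Every competitor satisfies $\mu_c<\mu_*$ and $\sigma_*^2+\sigma_c^2\le\nu^2(\mu_*-\mu_c)^2$.

This formalizes Definition 2.4 of Laud and DeJong, with $\nu$ standing for their VMR. Admitting history-dependent competitors would only strengthen the hypothesis.

We will use the standard Chernoff bounds for adapted variables $X_1,\dots,X_r\in[0,1]$. If every conditional mean is at least $\mu$, then $\Pr(\sum X_i\le r\mu/2)\le e^{-r\mu/8}$. If every conditional mean is at most $\mu$, then $\Pr(\sum X_i\ge2r\mu)\le e^{-r\mu/3}$.

## 3. Exploiting the Reward Horizon

A state becomes *known* once we have solved its sub-MDP and stored the first action. We bound the trials needed for one state, then the episodes needed to know enough states, and finally the episodes needed to stop.

### 3.1 Making a State Known

Definition 2.2 compares whole policies. Applying it to competitors that change a single action gives information about individual nodes.

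**Theorem 3.1** *Fix $s\in CR$ and a local policy $\rho$ that agrees with $\rho^*$ at all support nodes. At a support node $x$, let $Z_a$ be the return from $x$ on taking action $a$ and then following $\rho$. Put $a^*=\rho^*(x)$, $g_a=\mathbb EZ_{a^*}-\mathbb EZ_a$, and $g=\min_{a\ne a^*}g_a$. Then:*

*(a) $u(x)\ge1/(3\nu^2)$.*

*(b) For $a\neq a^*$, we have $g_a>0$ and $\operatorname{Var}Z_a\le\nu^2u(x)\,g_a^2$.*

*(c) The numbers $f(x)=\operatorname{Var}Z_{a^*}\big/\big(\nu^2u(x)g^2\big)$ sum to at most 1 over the support nodes of any one depth.*

**Proof.** The policy $\rho$ has the same trajectory distribution as $\rho^*$. Let $x$ have depth $h$. Changing $\rho$ to $a\neq a^*$ at $x$ gives a competitor with

$$\Delta:=\mu_*-\mu_c=\gamma^{h-1}u(x)g_a>0.$$

Couple the two returns $G$ and $G'$ so that they are equal unless $x$ is reached. By Cauchy–Schwarz,

$$\Delta^2\le u(x)\,\mathbb E(G-G')^2\le u(x)\big(2\sigma_*^2+2\sigma_c^2+\Delta^2\big)\le3\nu^2u(x)\Delta^2,$$

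which proves (a).

Given that $x$ is reached, the rewards before and after $x$ are independent. The law of total variance therefore gives

$$\gamma^{2(h-1)}u(x)\operatorname{Var}Z_a\le\sigma_c^2\le\nu^2\Delta^2,$$

which proves (b).

Distinct nodes of depth $h$ are reached on disjoint events, so the same argument gives

$$\sum_x\gamma^{2(h-1)}u(x)\operatorname{Var}Z_{a^*}\le\sigma_*^2.$$

If $\sigma_*=0$, every $f(x)$ is zero. Otherwise, the competitor that attains $g$ at $x$ shows that $\sigma_*^2\le\nu^2\gamma^{2(h-1)}u(x)^2g^2$. Thus $f(x)\le\gamma^{2(h-1)}u(x)\operatorname{Var}Z_{a^*}/\sigma_*^2$, and summing proves (c). □

Let $w$ be an upper bound on the number of support nodes at any one depth, valid for all $s\in CR$. By part (a), $w=3\nu^2$ is always valid. So is $w=k^{H-1}$. When $H\le2$, every support node lies in the critical region, so any upper bound on $|CR|$ is valid too. Competitors may still spread over arbitrarily many states.

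The procedure SOLVE$(\eta)$ builds a local policy $\hat\rho$ in stages $h=H,H-1,\dots,1$ and returns its first action. Stage $h$ uses the parameters

$$\ell=\lceil\log_2(1/\eta)\rceil+3+H-h,\qquad y=\ell+\lceil\log_2w\rceil,$$

$$t=2(A\ell+A+y),\qquad B=\lceil512\nu^2\rceil\,tA^{h-1}.$$

Each trial of this stage takes $h-1$ uniformly random actions, then one action at depth $h$, and then follows the part of $\hat\rho$ already built. The stage has three steps.

1. Run $B$ trials, acting arbitrarily at depth $h$. If a node $x$ of depth $h$ receives $N(x)$ visits, set $\kappa(x)=\lfloor N(x)/t\rfloor+1$.
2. Run $6B$ further trials. Each node $x$ of depth $h$ divides its visits into consecutive groups of $\kappa(x)$ and uses one action throughout a group. The average return from $x$ in a group is a *score* for that action. The first $A\ell$ groups give each action $\ell$ scores. Every later group goes to an action whose scores have the largest median.
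3. Let $\hat\rho(x)$ be the action used most often in the first $t$ groups. If $x$ completes fewer than $t$ groups, let it be action 1.

Only visited nodes need to be stored.

**Theorem 3.2** *For $s\in CR$ and $\eta\in(0,1)$, SOLVE$(\eta)$ returns $\pi^*(s)$ with probability at least $1-\eta$. It uses a fixed number of trials,*

$$n(\eta)=O\!\left(\nu^2A^{H-1}\Big(A\ln\frac2\eta+\ln w\Big)\right).$$

**Proof.** Condition on the stages completed before stage $h$, and suppose that $\hat\rho$ is correct at all support nodes deeper than $h$. Theorem 3.1 applies to the policy that equals $\rho^*$ through depth $h$ and $\hat\rho$ afterward. Fix a support node $x$ of depth $h$.

*Visits.* A trial reaches $x$ with probability at least $u(x)A^{-(h-1)}$. Hence

$$\bar N:=\mathbb EN(x)\ge512\,t\nu^2u(x)\ge170\,t.$$

Except with probability $3e^{-\bar N/8}\le2^{-y}$, we have $\bar N/2\le N(x)\le2\bar N$ and step 2 visits $x$ at least $3\bar N$ times. In that case $\kappa(x)\ge256\nu^2u(x)$. Also $t\kappa(x)\le3\bar N$, so $t$ groups are completed.

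*Scores.* Condition on step 1, with $\kappa(x)\ge256\nu^2u(x)$. We may imagine an infinite sequence of independent scores drawn in advance for each action. Put $\theta=\mathbb EZ_{a^*}-g/2$. By Chebyshev's inequality, a score of $a^*$ is at most $\theta$ with probability at most

$$\frac{4\operatorname{Var}Z_{a^*}}{\kappa(x)g^2}\le\frac{f(x)}{64}.$$

A score of $a\ne a^*$ must exceed its mean by at least $g_a/2$ to reach $\theta$. By Theorem 3.1(b), this has probability at most $1/64$.

*The optimal action.* If the median of its first $j\ge2$ scores is at most $\theta$, then at least half of those scores are. This has probability at most $2^j(f(x)/64)^{j/2}\le f(x)4^{-j}$. Summing over $j\ge\ell$, its median stays above $\theta$ from the $\ell$th score onward, except with probability $f(x)2^{-\ell}$.

*The other actions.* For $a\ne a^*$, let $\ell+J_a$ be the first $j\ge\ell$ at which the median of its first $j$ scores is below $\theta$. The same counting gives $\Pr(J_a\ge i)\le4^{-i}$, and so $\mathbb E2^{J_a}\le2$. The $J_a$ are independent. By Markov's inequality, $\sum_aJ_a<A+y$ except with probability $2^{-y}$.

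Suppose that none of these exceptions occurs. Once $a\ne a^*$ has $\ell+J_a$ scores, its median is below that of $a^*$, and it is never selected again. The wrong actions thus receive fewer than $A\ell+A+y=t/2$ groups in total, and $\hat\rho(x)=a^*$.

By Theorem 3.1(c), the probability that stage $h$ errs at some support node is at most

$$\sum_x\big(f(x)2^{-\ell}+2\cdot2^{-y}\big)\le3\cdot2^{-\ell}.$$

These bounds sum over the stages to at most $6\eta/8$. Stage $h$ uses $7B=O\big(\nu^2A^{h-1}(A\ell+\ln w)\big)$ trials. The total is as stated because $\sum_{i\ge0}(1+i)A^{-i}\le4$. □

It is essential that Definition 2.2 covers all competitors. Suppose it covered only those with a wrong first action. Let each of two first actions lead uniformly at random to its own set of $k^{H-1}$ final decision states. On one side, each such state has a hidden random action that pays 1, while the other action pays 0. On the other side, both actions pay a fair coin flip. The restricted ratio is 1, yet the sides are indistinguishable until some final state is seen twice. Any learner then needs $\Omega(k^{(H-1)/2})$ trials.

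### 3.2 Growing the Known Region

In each episode the learner follows its stored actions until it meets an unknown state. There it performs the next trial of that state's copy of SOLVE. The $j$th state to be opened uses $\eta=\delta/(8j^2)$. A state opened within the first $t$ episodes therefore needs at most

$$n_t=n\big(\delta/(8\min\{|CR|,t\}^2)\big)$$

trials, as long as all opened states lie in $CR$.

We analyze an *ideal process*, which stores $\pi^*(s)$ whenever the copy at $s$ finishes, and which never halts. It opens only states in $CR$. By the Markov property, each copy receives fresh trials of its sub-MDP. The chance that any copy returns a wrong action is thus at most $\sum_j\delta/(8j^2)\le\delta/4$. Outside that event, the learner coincides with the ideal process until it halts.

Let $p_t$ be the probability that an episode of $\pi^*$ meets a state that is unknown at the start of episode $t$. In the ideal process, $p_t$ is nonincreasing and equals the conditional probability that episode $t$ contains a trial.

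**Theorem 3.3** *If $t\ge16Wn_t$, then in the ideal process $\Pr(p_t>\beta/4)\le e^{-\beta t/64}$.*

**Proof.** Let $U$ be a sufficient set of weight $W$. Put $Y_i=\beta/\max\{d(s),\beta\}$ if episode $i$ contains a trial at $s\in U$, and $Y_i=0$ otherwise. Then $Y_i\in[0,1]$, and always

$$\sum_{i\le t}Y_i\le\beta Wn_t\le\beta t/16.$$

Suppose that $p_i>\beta/4$. The episode contains a trial at a state of $U$ with probability at least $p_i-\beta/8\ge p_i/2$. Every unknown state has $d(s)\le p_i$, so such a trial gives $Y_i\ge\beta/(4p_i)$. The conditional mean of $Y_i$ is therefore at least $\beta/8$.

Replace $Y_i$ by 1 whenever $p_i\le\beta/4$. All conditional means are now at least $\beta/8$. On the event $p_t>\beta/4$ nothing was replaced, so the sum is at most $\beta t/16$. The Chernoff bound gives the result. □

### 3.3 Deciding When to Stop

Divide the episodes into batches of sizes $r_i=2^ir_0$ for $i=0,1,\dots$, where $r_0=\lceil64\beta^{-1}\ln(4/\delta)\rceil$. Batch $i$ *passes* if at most $\beta r_i/2$ of its episodes contain a trial. The learner halts after the first batch that passes. It returns its stored actions, with arbitrary actions elsewhere.

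**Theorem 3.4** *Let $t\ge r_0$ be an integer with $t\ge16Wn_t$. With probability at least $1-\delta$, the learner halts within $8t$ episodes and returns an $\varepsilon$-optimal policy.*

**Proof.** At a cost of $\delta/4$, we work with the ideal process. The returned policy agrees with $\pi^*$ until it meets an unknown state, after which it loses at most $R$ in expectation. It is thus $\varepsilon$-optimal if the chance of meeting an unknown state is at most $\beta$.

If that chance exceeds $\beta$ at the end of batch $i$, it did so throughout the batch. By the replacement argument of Theorem 3.3, the probability that this happens and the batch passes is at most $e^{-\beta r_i/8}$. These terms sum to at most $\delta/4$.

By Theorem 3.3, $p_t\le\beta/4$ except with probability $\delta/4$. Given this, the first batch that begins after episode $t$ fails to pass with probability at most $e^{-\beta r_0/12}\le\delta/4$. Its index $i$ satisfies $(2^{i-1}-1)r_0<t$, so it ends before episode $2^{i+1}r_0<8t$. □

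Solving for $t$ gives our replacement for the bound (1).

**Corollary 3.5** *Let $M$ have reward horizon $H$ with ratio $\nu$, and put $J=\min\{|CR|,\,A^H\nu^2W\}$. With probability at least $1-\delta$, the learner returns an $\varepsilon$-optimal policy within*

$$O\!\left(W\nu^2A^{H-1}\Big(A\ln\frac{2J}\delta+\ln w\Big)+\frac R\varepsilon\ln\frac2\delta\right)$$

*episodes.*

**Proof.** Put $Q=A^H\nu^2W$. By Theorem 3.2, there is an absolute constant $c\ge1$ such that $t\ge16Wn_t$ whenever

$$t\ge cQ\Big(\ln\frac{2\min\{|CR|,t\}}\delta+\frac{\ln w}A\Big).$$

If $J=|CR|$, bound the minimum by $|CR|$. Otherwise, bound it by $t$ and use $cQ\ln t\le t/2+cQ\ln(2cQ)$. In both cases Theorem 3.4 applies with a $t$ of the stated order. □

Table 1 compares the two bounds. The region $CR_\alpha$ of Laud and DeJong is left with probability at most $\ln(1/\alpha)/n_{terminal}$, where their test length $n_{terminal}$ has order at least $\beta^{-2}$. It is therefore sufficient, unless $\alpha$ is so small that (1) is exponential in $1/\beta$. When it is sufficient, $W\le|CR_\alpha|\min\{1/p,R/\varepsilon\}$.

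*Table 1. Contributions to the number of episodes, with logarithms omitted.*

| Source of cost | Laud and DeJong (2003) | Corollary 3.5 |
|---|---|---|
| Solving one sub-MDP | $k^{H-1}A^H\nu^2$ | $A^H\nu^2$ |
| Reaching a state $s$ | $1/p$ | $\min\{1/d(s),\,R/\varepsilon\}$ |
| Stopping | $(L\sigma_{MAX}^2+L^2r_{MAX}^2)/(\alpha\varepsilon^2)$ | $R/\varepsilon\le2Lr_{MAX}/\varepsilon$ |

## 4. The Algorithm

Figure 1 collects the steps. With the default $w=3\nu^2$, the learner needs no knowledge of the critical region, the branching factor, or the individual reward variances.

```
MEDIAN_HORIZON_LEARN (H, ν, R, ε, δ, w)
  Mark every state unknown and choose π arbitrarily.
  For i = 0, 1, 2, ...:
    Repeat for r_i episodes:
      Follow π until a terminal state or an unknown state s.
      If an unknown state s was reached:
        If s is new, and is the j-th such state, open SOLVE(δ/(8j²)) at s.
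        Perform the next trial of the copy at s.
        If that copy has finished, store its answer as π(s) and mark s known.
    If at most εr_i/(2R) of these episodes contained a trial, return π.
```

*Figure 1. The MEDIAN_HORIZON_LEARN algorithm.*

## 5. A Matching Lower Bound

Consider all MDPs with $A$ actions, reward horizon $H$ with ratio $\nu$, range at most $R$, and $|CR|\le C$. Let $T^*$ be the least $T$ for which some learner, on each of them, returns an $\varepsilon$-optimal policy within $T$ episodes with probability at least $1-\delta$. The learner may know all these parameters, and may return a randomized map from states to actions.

Throughout this section we assume

$$\nu\ge3,\qquad\varepsilon\le R/8,\qquad\delta\le1/4,\qquad C\ge c_1\ln^2\!\Big(A^H\nu\,\frac R\varepsilon\ln\frac1\delta\Big),\tag{2}$$

where $c_1$ is a sufficiently large absolute constant. By rescaling rewards we take $R=1$.

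### 5.1 Building Hard Problems

Put $\gamma=1$, $D=2\lfloor C/6\rfloor$, and $\lambda=8\varepsilon$. An episode starts in a corridor of $D$ states. There, action 1 advances with probability $\lambda^{1/D}$ and otherwise ends the episode. Any other action ends the episode. By (2), $\lambda^{H/D}\ge1/2$.

The corridor leads to the root of a tree. Its *junctions* are the action words of length less than $D$, and its terminal *leaves* are the words of length $D$. At junction $v$, action $a$ leads to a *connector* $(v,a)$, from which action 1 leads to $va$.

Any other action at a connector leaves the tree for a side branch, whose states record the actions taken. For an agent that has left in this way, the $(H+1)$st action counted from $v$ incurs a toll of $2b$ and ends the episode. When $H=1$, this is the leaving action itself. In addition, every action other than 1 costs $\zeta$, everywhere in the MDP.

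Each junction is either *blank* or *marked*. We use two families of problems.

**Family I.** A *site* of $v$ is a sequence of $H$ actions from $v$ whose first $\min\{2,H\}$ actions all differ from 1. Each junction has $K\ge A^H/4$ sites. A mark selects one site, whose last action then pays an additional $b$ with probability $q=4/\nu^2$. We set $\zeta=qb/(2H)$.

**Family II** (for $H\ge3$ and $k:=\lfloor\nu^2/72\rfloor\ge2^{22}$). A site is a sequence of $H-1$ actions whose first two differ from 1, so $K\ge A^{H-1}/4$. Completing a site appends a uniformly random label in $\{1,\dots,k\}$ to the state. At the next step, action 1 pays 0. Every other action is a *gamble*, paying $+b$ with probability $1/3$ and $-b$ otherwise. A mark selects a site and a label, and there action 2 pays $+b$ with probability $2/3$ instead. The cost $\zeta=b/(6kH)$ is waived after the label is drawn.

The *true path* starts at the root. It takes action 1 at blank junctions and at connectors, and the first action of the selected site at marked junctions. Reaching its leaf pays a *prize* of $1/2$. We choose $b>0$ so small that the absolute values of all other rewards on any trajectory sum to at most $1/32$.

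**Theorem 5.1** *For every marking, these MDPs have range at most 1, $|CR|\le C$, and reward horizon $H$ with ratio $\nu$. Any $\varepsilon$-optimal policy, started at the root, reaches the true leaf with probability greater than $1/2$.*

**Proof.** All returns lie in $[-1/32,17/32]$. The optimal policy follows the corridor and the true path, so $|CR|=3D\le C$. Its value is at least $15\lambda/32$. A policy that gets from the root to the true leaf with probability at most $1/2$ has value at most $9\lambda/32$. The difference exceeds $\varepsilon$.

We now check Definition 2.2 at each critical state. If the prize is within $H$ steps, the true path beats every competitor by at least $7/16$, and all standard deviations are at most $1/32$. Assume from now on that the prize is out of reach.

*Corridor states.* No mark or gamble is within reach, and always taking action 1 returns 0. A competitor loses a fixed positive amount if it survives to its first deviation, and returns 0 otherwise. It survives with some probability $P\ge1/2$, so its ratio is $\sqrt{(1-P)/P}\le1$.

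*Connectors.* Always taking action 1 returns 0. A competitor that leaves the tree at once pays the toll within $H$ steps. Its mean is at most $-b$ and its variance is at most $b^2$. Every other competitor has a constant negative return, because the next junction's random rewards are $H+1$ steps away.

*Junctions in Family I.* At a blank junction, always taking action 1 returns 0, and all competitors have constant negative returns. At a marked junction, the selected site has mean at least $qb-H\zeta=qb/2$ and variance at most $qb^2$. All competitors have constant nonpositive returns. The ratio is at most $2/\sqrt q=\nu$.

*Junctions in Family II.* Suppose a competitor takes an unfavorable gamble on $j$ labels. At a blank junction, always taking action 1 returns 0. The competitor's gap is positive and at least $jb/(3k)$, and its variance is at most $jb^2/k$. The ratio is at most $3\sqrt k\le\nu$.

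At a marked junction, the best policy completes the selected site and takes only the favorable gamble. Its mean is at least $b/(6k)$ and its variance is at most $b^2/k$. A competitor that does not complete this site has mean at most $-jb/(3k)$. A competitor that does complete it has gap at least $\max\{1,j\}\,b/(3k)$. In both cases the gap is at least $(j+1)b/(6k)$, and the two variances sum to at most $(j+2)b^2/k$. The ratio is at most $6\sqrt{2k}\le\nu$. □

### 5.2 Counting the Necessary Episodes

A learner could use the prize to check a guess at the path. We allow for this by showing that, with too few episodes, it cannot even produce a long list containing the true leaf.

**Theorem 5.2** *Under (2),*

$$T^*=\Omega\!\left(\frac{CR}\varepsilon\,\nu^2A^{H-1}\Big(A\ln\frac C\delta+\mathbf 1[H\ge3]\ln\nu\Big)\right).$$

**Proof.** Take a learner that succeeds within $T$ episodes. Run it, for at most $T$ episodes, on the same problems with the prize removed. Say that a leaf is *named* if the learner visits it, or if the returned policy reaches it from the root with probability greater than $1/2$.

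The runs with and without the prize agree until the true leaf is visited. By Theorem 5.1, the prize-free run therefore names the true leaf with probability at least $1-\delta$, for every marking. From here on all runs are prize-free.

Suppose that $8\lambda T\le N$. Let $E$ be the event that at most $N$ episodes reach the root. Markov's inequality gives $\Pr(E)\ge7/8$ for every marking, and on $E$ at most $N+1$ leaves are named. We derive a contradiction for each of three choices of $N$:

- $N_1=DK\ln D/(32q)$, in Family I.
- $N_2=DK\tau/32$ with $\tau=\lfloor k\ln k\rfloor$, in Family II.
- $N_3=DK\ln(1/\delta)/(32q)$, in Family I with $\delta\le1/25$.

In each case, (2) ensures that $D\ge64$ and

$$8(N+1)\le e^{\sqrt D/16}.\tag{3}$$

*A common argument for $N_1$ and $N_2$.* Independently at each junction, leave it blank with probability $1/2$, and otherwise choose a uniformly random mark. The likelihood of the learner's transcript factors over junctions, so the junctions remain independent given the transcript.

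Let $F$ be the set of blank junctions on the true path. Its size is binomial with parameters $D$ and $1/2$, so $|F|\ge D/4$ with probability at least $15/16$. An episode completes at most one site belonging to $F$, since starting such a site leaves the true path. For $v\in F$, let $\Lambda_v$ be the posterior odds that $v$ is marked. We show below that, with probability at least $3/4$,

$$E\text{ holds, and }\Lambda_v\ge D^{-1/2}\text{ for at least }D/8\text{ junctions }v\in F.\tag{4}$$

On this event, the posterior probability of the true leaf is at most

$$\prod_{v\in F}\frac1{1+\Lambda_v}\le(1+D^{-1/2})^{-D/8}\le e^{-\sqrt D/16}\le\frac1{8(N+1)}.$$

For any transcript in $E$, the named leaves with posterior probability this small have total posterior probability at most $1/8$. The true leaf is therefore named with probability at most $1/4+1/8<1-\delta$, a contradiction.

*Proof of (4) for $N_1$.* If $v\in F$ and its sites $z$ were completed $n_z$ times, convexity gives

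$$\Lambda_v=\frac1K\sum_z(1-q)^{n_z}\ge(1-q)^{\sum_zn_z/K}.$$

On $E$, at most $D/8$ junctions of $F$ have $\sum_zn_z>8N_1/D$. Since $1-q\ge e^{-2q}$, all the others have $\Lambda_v\ge D^{-1/2}$. This proves (4).

*Proof of (4) for $N_2$.* Condition on the marking, and take a site $z$ of a junction $v\in F$. Let $\Lambda_{z,j}$ be the likelihood ratio of the mark $(z,j)$ against a blank junction. It starts at 1, and is multiplied by 2 or $1/2$ according as action 2 at label $j$ wins or loses. This multiplier has mean 1 and second moment $3/2$. With $\Lambda_z=k^{-1}\sum_j\Lambda_{z,j}$, we have $\Lambda_v=K^{-1}\sum_z\Lambda_z$.

Let tildes denote these ratios computed from at most the first $\tau$ episodes that complete $z$. Each such episode draws label $j$ with probability $1/k$, so

$$\mathbb E\tilde\Lambda_{z,j}^2\le\big(1+1/(2k)\big)^\tau\le\sqrt k.$$

Only one label's ratio changes at a time, so $\mathbb E\tilde\Lambda_{z,j}\tilde\Lambda_{z,j'}=1$ for $j\ne j'$. Hence $\mathbb E(\tilde\Lambda_z-1)^2\le k^{-1/2}$, and $\Pr(\tilde\Lambda_z<1/2)\le4/\sqrt k$.

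By Markov's inequality, at most $DK/32$ sites of $F$ have $\tilde\Lambda_z<1/2$, except with probability $128/\sqrt k\le1/16$. On $E$, at most $N_2/\tau=DK/32$ sites of $F$ are completed more than $\tau$ times. So at most $DK/16$ sites of $F$ have $\Lambda_z<1/2$, and at most $D/8$ junctions of $F$ have $K/2$ or more such sites. All other junctions of $F$ have $\Lambda_v\ge1/4\ge D^{-1/2}$. The exceptional probabilities total $1/8+1/16+1/16$, which proves (4).

*The argument for $N_3$.* We use a different random marking. Choose $i$ uniformly from $\{0,\dots,D/2-1\}$, and give the junction $1^i$ a uniformly random mark. Continuing down the resulting true path, leave each junction blank with probability $1/2$ and otherwise mark it uniformly. All other junctions are blank. Any fixed leaf is then true with probability at most $2^{-D/2}$.

Fix a transcript in $E$ that can occur when all junctions are blank. Let $X$ count the completions of marked sites in this transcript, as a function of the random marking.

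Consider one episode, and let $j$ be the depth of the first junction at which it takes an action other than 1. If there is none, it completes no site. Otherwise it can complete a marked site only if $i=j$. Given $i=j$, the junction it visits at depth $j+l$ is marked with probability at most $2^{-l}$. The episode thus contributes at most $(2/D)(2/K)$ to $\mathbb EX$.

It follows that $X\le8N_3/(DK)=\ln(1/\delta)/(4q)$ with probability at least $1/2$. By (3), the transcript names the true leaf with probability at most $(N_3+1)2^{-D/2}\le1/4$. So with probability at least $1/4$, the count $X$ is this small and the true leaf is not named.

Under such a marking, the probability of the transcript is $(1-q)^X\ge\sqrt\delta$ times its probability when all junctions are blank. Summing over transcripts in $E$, the learner fails to name the true leaf with probability at least

$$\tfrac78\cdot\tfrac14\sqrt\delta>\delta,$$

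a contradiction.

We conclude that $T>N_i/(64\varepsilon)$ in each case that applies. If $\delta>1/25$ or $k<2^{22}$, the corresponding term of the theorem is at most a constant times the one given by $N_1$. Taking the largest of the bounds proves the result. □

**Corollary 5.3** *For all $A\ge2$ and $H\ge1$, under (2),*

$$T^*=\Theta\!\left(\frac{CR}\varepsilon\,\nu^2A^{H-1}\Big(A\ln\frac C\delta+\mathbf 1[H\ge3]\ln\nu\Big)\right).$$

**Proof.** The lower bound is Theorem 5.2. For the upper bound, apply Corollary 3.5 with $W\le CR/\varepsilon$ and $J\le C$. Take $w=3\nu^2$ when $H\ge3$, and $w=C$ when $H\le2$. □

## 6. Conclusion

We have found the worst-case number of episodes needed to learn under a reward horizon, up to an absolute constant, throughout the range (2). The upper bound holds outside that range as well. When the variance-mean ratio is bounded against all competitors, the number of successor states can be removed from the bound entirely. With the other parameters fixed, each step that shaping removes from the reward horizon divides the leading factor $CR\,\nu^2A^H/\varepsilon$ by the number of actions.
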